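# Dynamic Regret on Ill-Conditioned Problems: The Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how dynamic regret trades off against gradient queries when the losses are ill-conditioned but share their curvature. Suppose the losses are $\beta$-smooth with condition number $\kappa$, and all their Hessians agree with one unknown matrix up to a factor $q$. Existing dimension-free methods need a power of $\kappa$ queries per round to reach regret $O(\beta S_T^*)$, where $S_T^*$ is the squared path length.

For $q=1$, which covers streaming least squares and deblurring, we show that the minimax coefficient of $\beta S_T^*$ with $K$ queries per round is $\Theta(1+\ln^2\kappa/K^2)$ for deterministic learners, with sharp leading constant $1/(32\pi^2)$. For randomized learners it is $\Theta(1+\ln\kappa/K^2)$. For every fixed $q>1$ it is $1+\kappa^\theta/K^{2+2\theta}$ up to logarithmic factors, where $\theta=\phi/(\pi-\phi)$ and $\phi=\arcsin\frac{q-1}{q+1}$. The lower bounds place no restriction on the form of the algorithm.

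## 1 Introduction

In online convex optimization, a learner submits $x_t$ in round $t$ and pays $f_t(x_t)$. It learns about $f_t$ by querying gradients. In a changing environment, its performance is measured by the dynamic regret [20]
$$R_T^*=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),$$
where $x_t^*$ minimizes $f_t$. The amount of change is measured by the squared path length [17]
$$S_T^*=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|^2,\qquad x_0^*:=x_1 .$$

Let the losses be $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and put $\kappa=\beta/\alpha$. Online Multiple Gradient Descent (OMGD) attains $R_T^*=O(\beta S_T^*)$ with $O(\kappa)$ queries per round [17]. Accelerating its inner loop reduces this to $O(\sqrt\kappa)$.

Motivated by ill-conditioned problems such as image deblurring, Zhao, Zhu, Liu and Yin [19] asked whether $O(1)$ queries suffice. They gave an $O(S_T^*)$ bound for Online Gradient Descent (OGD). Its coefficient, however, has order $V\kappa^2\beta$, where $V$ bounds the ratio between the lengths of nonzero moves of the minimizer. In all these results, either the regret or the number of queries is polynomial in $\kappa$.

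Deblurring has more structure than these bounds use. Its losses are $\frac12\|Ax-b_t\|^2$, so the data change while the ill-conditioned operator stays fixed. More generally, let $q$ be the factor up to which all Hessians agree with one unknown matrix. If pixel weights vary over time within a factor $3$, then $q=3$, however ill-conditioned $A$ is.

**We find the optimal trade-off between regret and queries for every fixed $q$. When $q=1$, the dependence on $\kappa$ drops from polynomial to polylogarithmic, already with one gradient per round.**

**Table 1.** Regret with $K$ queries per round. Here $\phi=\arcsin\frac{q-1}{q+1}$ and $\theta=\frac{\phi}{\pi-\phi}$.

| Algo. | Obj. type | $R_T^*/(\beta S_T^*)$ | Queries |
|---|---|---|---|
| OMGD [17] | strongly convex | $O(1)$ | $O(\kappa)$ |
| OMGD, accelerated | strongly convex | $O(1)$ | $O(\sqrt\kappa)$ |
| OGD [19] | strongly convex | $O(V\kappa^2)$ | $1$ |
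| Theorem 3, deterministic | $q=1$ | $\Theta(1+\ln^2\kappa/K^2)$ | any $K$ |
| Theorem 3, randomized | $q=1$ | $\Theta(1+\ln\kappa/K^2)$ | any $K$ |
| Theorem 4, either kind | fixed $q>1$ | $1+\tilde\Theta(\kappa^\theta/K^{2+2\theta})$ | any $K$ |

Thus, for least squares with a fixed operator, the guarantee of OMGD takes $\Theta(\ln\kappa)$ deterministic or $\Theta(\sqrt{\ln\kappa})$ randomized queries per round. No constant number suffices. For $q=3$ it takes about $\kappa^{1/12}$ queries, and a single query gives a coefficient of about $\kappa^{1/5}$.

Section 2 discusses earlier work, and Section 3 gives the setting and the algorithms. Section 4 sets up the analysis, Section 5 states the main results, and Section 6 concludes. Proofs are in the appendix.

## 2 Related work

### 2.1 Query complexity in the static environment

In high dimension, halving the distance to a fixed minimizer takes $\Theta(\sqrt\kappa)$ queries [12, 13]. Our lower bounds build on the resisting oracle and the chain quadratic of these works. Chewi et al. [5] use random rotations to reduce adaptive matrix-vector algorithms to Krylov methods. Lemma 1 is a version of that idea which preserves the number of queries.

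Lessard, Recht and Packard [8] analyze first-order methods with tools from robust control. Lucas et al. [9] combine several momentum buffers. Yarotsky [15] accelerates stochastic gradient descent with long-memory methods described by contours with a corner.

### 2.2 Regret in the dynamic environment

Mokhtari et al. [11] bound the regret of OGD by the path length. Zhao and Zhang [18] add a function-variation bound for OMGD, still with $\Theta(\kappa)$ queries. Regret against arbitrary comparators [1, 14] is a different benchmark, whose optimal rates grow polynomially with $T$.

Madden, Becker and Dall'Anese [10] study the distance $\|x_t-x_t^*\|$ when the minimizer moves at speed $\sigma$. They show that it has order $\sqrt\kappa\,\sigma$ for linear-span methods that may query old losses. Their translating quadratic also shows that OGD with a constant step has regret coefficient $\Omega(\kappa)$, even for $q=1$.

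Bastianello, Carli and Zampieri [2] design controllers for fixed-Hessian quadratics whose drift follows a known linear model. Kamijima, Marumo and Takeda [7] study acceleration for gradually varying losses without strong convexity. To our knowledge, no dimension-free coefficient polylogarithmic in $\kappa$ was known for $O(1)$ queries, even when $q=1$.

We also use three classical ideas: Bode's constant-phase loop [3], the small-gain theorem [16], and the Helson–Szegő bound on the angle between past and future [6].

## 3 Preliminaries

### 3.1 Notations and assumptions

- The domain is $\mathbb R^d$, and $x_1=x_0^*=0$.
- $\|x\|_H^2=x^\top Hx$, and $e_j$ is the $j$-th standard basis vector.
- $\ell=\ln(e\kappa)$, $\ \varepsilon=\frac{q-1}{q+1}$, $\ \phi=\arcsin\varepsilon$, and $\theta=\frac{\phi}{\pi-\phi}\in[0,1)$.
- $\oint$ is the average over the circle $|z|=1$. A polynomial has the Euclidean norm of its coefficients, so $\|w\|^2=\oint\|w(z)\|^2$.
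- $\lesssim$ and $\asymp$ hide absolute constants. With a subscript $q$, the constants may depend on $q$.

**Assumption 1 (Shared curvature).** Each $f_t$ is twice continuously differentiable and $\alpha$-strongly convex. There is a symmetric matrix $H\preceq\beta I$ such that
$$H/q\preceq\nabla^2f_t(x)\preceq H\qquad\text{for all }t\text{ and }x.$$

Every $C^2$, $\alpha$-strongly convex and $\beta$-smooth sequence satisfies this with $q=\kappa$. The case $q=1$ consists of quadratics with a common Hessian. We assume nothing about how the minimizers move.

The learner knows $\alpha,\beta,q$, but not $H$. After submitting $x_t$, it queries $\nabla f_t$ at $K$ adaptively chosen points.

**Definition 1 (Minimax coefficient).** $\Gamma_{\rm det}(\kappa,q,K)$ is the infimum of all $c$ with the following property: for every $d$ and $T$, some deterministic learner has $R_T^*\le c\beta S_T^*$ on all sequences satisfying Assumption 1. We define $\Gamma_{\rm rand}$ in the same way, with randomized learners, expected regret, and sequences fixed in advance.

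The single loss $\frac\beta2\|x-x_1^*\|^2$ shows that
$$\Gamma_{\rm det}\ge\Gamma_{\rm rand}\ge1/2.\tag{1}$$

### 3.2 Algorithm

A *kernel* is a real power series $C(z)=\sum_{k\ge1}c_kz^k$. Both algorithms use the update
$$y_\tau=-\sum_{k=1}^{\tau}c_k\,g_{\tau-k},\qquad\tau=0,1,\dots\tag{2}$$
The kernel $z/(1-z)$ gives gradient descent. Write $t(\tau)=\lfloor\tau/K\rfloor+1$.

> **Algorithm 1: Filtered OGD.** For $t=1,2,\dots$:
> 1. If $K=1$, submit $x_t=y_{t-1}$. Otherwise submit the mean of the previous round's query points, with $x_1=0$.
> 2. For each $\tau$ with $t(\tau)=t$, form $y_\tau$ by (2) and query $g_\tau=\nabla f_t(y_\tau)/\beta$.

> **Algorithm 2: Proximal filtered OGD**, with a parameter $\nu\in[\alpha,\beta]$. For $t=1,2,\dots$:
> 1. Submit $x_t$, and form $y=y_{t-1}$ by (2).
> 2. Starting at $y$, run $K$ steps of Nesterov's method on $f_t(x)+\frac\nu2\|x-y\|^2$. Call the output $x_{t+1}$.
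> 3. Set $g_{t-1}=y-x_{t+1}$.

For $q=1$, fix $\delta\in(0,1/10]$. Let $\Lambda$ be the least multiple of $\delta$ with $e^{-\Lambda}\le\delta^2/(2\sqrt\kappa)$, and let $a_i=e^{-i\delta}$. We use
$$C=h^2-1,\qquad h(z)=\frac{\delta}{1-z}+\frac{(1-\delta)\delta}{\Lambda}\sum_{i=1}^{\Lambda/\delta}\frac{1+(1-a_i)z}{1-(1-a_i)z}.\tag{3}$$
This is a kernel because $h(0)=1$. Each term of $h$ needs one running sum, so for fixed $\delta$ a step takes $O(d\ell)$ time and memory. The randomized learner uses $\xi C$, with $\xi$ drawn once, uniformly from $[1/2,1]$.

For $q>1$ we use the fractional kernel
$$C(z)=\frac{z(2-z)}{4(1-z)^{2-2\psi/\pi}},\qquad\psi=\phi+\frac{\pi/2-\phi}{\ell}.\tag{4}$$

## 4 A frequency-domain analysis framework

### 4.1 High-level thought

The analysis has two parts.

1. *Upper bounds.* Momentum speeds up the flat directions of $H$, but it creates resonances that a moving minimizer can excite. Damping one time scale slows down all longer ones. Kernel (3) spreads a small amount of damping over the $\Theta(\ell)$ scales. Changing curvature forces a phase margin $\phi$ at every scale, which produces the exponent $\theta$.
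2. *Lower bounds.* For $q=1$, the learner's knowledge is a shift-invariant space of polynomials. Each query adds at most one dimension, and all time scales must share these dimensions. For $q>1$, the adversary cuts a long-range chain at the point the learner has reached, while changing the Hessian by at most a factor $q$.

### 4.2 Meta framework

For $\mu\in(0,1]$, define
$$N_\mu=\frac{\mu C}{1+\mu C},\qquad F_\mu=\frac{\sqrt\mu}{(1-z)(1+\mu C)}.$$

**Theorem 1.** Let $0\prec M\preceq I$, and let (2) hold for $0\le\tau<KT$. Put $w_\tau=M^{1/2}(y_\tau-x^*_{t(\tau)})$, and assume
$$\|M^{-1/2}g_\tau-w_\tau\|\le\varepsilon'\|w_\tau\|.\tag{5}$$
For every eigenvalue $\mu$ of $M$, assume that $F_\mu$ is bounded and analytic in the unit disk. Assume also that, almost everywhere on the circle,
$$|N_\mu|\le a,\qquad|F_\mu|\le\min\{G,\ G'/|1-z|\}.$$
If $a\varepsilon'<1$, then
$$\Big(\frac1K\sum_\tau\|w_\tau\|^2\Big)^{1/2}\le\frac{G/K+G'}{1-a\varepsilon'}\sqrt{S_T^*}.$$
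If $\varepsilon'=0$ and $C$ is random, with $M$ and the minimizers fixed, the same holds when $|F_\mu|$ and the left side are replaced by their root mean squares.

For the lower bounds, let $L$ be the backward shift on $\mathbb R^m[z]$, that is, $Lw=(w-w(0))/z$. Call a finite-dimensional subspace $W$ *invariant* if $LW\subseteq W$. Define $E:W\to\mathbb R^m$ by $Ew=w(1)$, and let $E^*$ be its adjoint. The next identity is classical for such model spaces.

**Theorem 2.** If $(w_i)$ is an orthonormal basis of an invariant space $W$, then $\sum_i\|w_i(z)\|^2=\dim W$ whenever $|z|=1$. In particular, $\sum_{j=1}^m\|E^*e_j\|^2=\dim W$.

A *span run* is a sequence of submissions and queries, with $K$ queries per round, in which every point lies in the span of the gradients returned before it.

**Lemma 1.** Suppose a sequence of quadratic losses satisfies Assumption 1, and every span run on it has regret at least $R$. Then $\Gamma_{\rm rand}\ge R/(4\beta S_T^*)$.

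## 5 Optimal query complexity for strongly convex $f_t$

**Theorem 3 (Fixed curvature).** For all $\kappa\ge1$ and $K\ge1$,
$$\Gamma_{\rm det}(\kappa,1,K)\asymp1+\frac{\ln^2\kappa}{K^2},\qquad\Gamma_{\rm rand}(\kappa,1,K)\asymp1+\frac{\ln\kappa}{K^2}.$$
Moreover, as $(\ln\kappa)/K\to\infty$,
$$\Gamma_{\rm det}(\kappa,1,K)=(1+o(1))\,\frac{\ln^2\kappa}{32\pi^2K^2}.$$

**Theorem 4 (Changing curvature).** For all $q>1$, $\kappa\ge1$ and $K\ge1$,
$$1+\frac{\kappa^\theta}{\ell^{2}K^{2+2\theta}}\ \lesssim_q\ \Gamma_{\rm rand}(\kappa,q,K)\ \le\ \Gamma_{\rm det}(\kappa,q,K)\ \lesssim_q\ 1+\frac{\ell^6\kappa^\theta}{K^{2+2\theta}}.$$
Using only $\nabla f_t(x_t)$, Algorithm 1 with kernel (4) has $R_T^*\lesssim q^2\ell^2\kappa^\theta\beta S_T^*$.

**Corollary 1.** Fix $q$ and a sufficiently large constant $c$, depending on $q$. As $\kappa\to\infty$, the least number of queries per round that guarantees regret $c\beta S_T^*$ is

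- $\Theta(\ln\kappa)$ for deterministic learners, if $q=1$;
- $\Theta(\sqrt{\ln\kappa})$ for randomized learners, if $q=1$;
- $\kappa^{\phi/(2\pi)}$ up to powers of $\ln\kappa$, for either kind, if $q>1$.

*Proof.* Solve the bounds for $K$, using $\theta/(2+2\theta)=\phi/(2\pi)$. ∎

**Corollary 2.** Let $f_t=\frac12\|x-x_t^*\|_H^2$, where $0\preceq H\preceq\beta I$ may be singular. For a known horizon $T$, the minimax coefficient is $\Theta(1+\ln^2T/K^2)$ for deterministic learners and $\Theta(1+\ln T/K^2)$ for randomized ones.

*Proof.* Add $\frac\alpha2\|x\|^2$ to each loss, with $\alpha=\beta/T^2$. The new minimizers $(H+\alpha I)^{-1}Hx_t^*$ have squared path length at most $S_T^*$. The original regret exceeds the new one by at most $\frac\alpha2\sum_t\|x_t^*\|^2\le\beta S_T^*/2$. Theorem 3 now gives the upper bounds. Its hard instances have $\lfloor\sqrt\kappa\rfloor$ rounds, so taking $\kappa=T^2$ gives the lower bounds. ∎

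**Remark 1.** The exponent $\phi/(2\pi)$ is below $1/4$ for every fixed $q$. Accelerated OMGD has exponent $1/2$, and OMGD has exponent $1$.

**Remark 2.** The lower bounds in Theorem 3 use only the total number $KT$ of queries. They remain valid if the learner may query past and future losses. In particular, they cover block and recycled Krylov solvers.

## 6 Conclusion

Ill-conditioning by itself costs only logarithmic factors in dynamic regret and in queries. Polynomial costs come from changes of curvature, and their exponents are explicit functions of $q$. Our results concern unconstrained problems with a known bound on $q$, and the lower bounds use dimensions that grow with $\kappa$. The exact logarithmic factor for $q>1$ remains open.

## Appendix: Proof of theorems

### Proof of Theorem 1

Put $n_\tau=M^{-1/2}g_\tau-w_\tau$. Let $w(z)$ and $n(z)$ be the generating polynomials, and let $v(z)=\sum_t(x_t^*-x_{t-1}^*)z^{t-1}$. Modulo $z^{KT}$, equation (2) reads
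$$w=-CM(w+n)-\frac{M^{1/2}v(z^K)}{1-z}.$$
In the eigenspace of $\mu$, this gives $w=-N_\mu n-F_\mu v(z^K)$ modulo $z^{KT}$. The function $N_\mu=1-(1-z)F_\mu/\sqrt\mu$ is also bounded and analytic.

For $|\zeta|=1$, order the solutions $z_0,\dots,z_{K-1}$ of $z^K=\zeta$ by their distance from $1$. Then $|1-z_j|\ge2j/K$, so
$$\frac1K\sum_j|F_\mu(z_j)|^2\le\frac{G^2}K+KG'^2\le K(G/K+G')^2.$$
Truncation does not increase norms. Parseval's identity and (5) therefore give
$$\|w\|\le a\varepsilon'\|w\|+(G/K+G')\sqrt{KS_T^*}.$$
Rearranging proves the claim. In the random case, take expectations in Parseval's identity. ∎

### Proof of Theorem 2

For $z=e^{i\vartheta}$ we have $\|w(z)\|^2=\|w\|^2+2\sum_{k\ge1}\cos(k\vartheta)\langle w,L^kw\rangle$. Sum this over the basis. Each $L^k$ is a nilpotent operator on $W$, so its trace is zero. ∎

### Proof of Theorem 3

**Deterministic upper bound.** Scale so that $\beta=1$, and run Algorithm 1 with kernel (3). Condition (5) holds with $M=H$ and $\varepsilon'=0$.

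If $K=1$, then $2R_T^*=\sum_\tau\|w_\tau\|^2$. If $K\ge2$, then $H^{1/2}(x_{t+1}-x_t^*)$ is the mean of the $w_\tau$ of round $t$. In both cases, Theorem 1 and the triangle inequality give
$$\sqrt{2R_T^*}\le(G/K+G'+1)\sqrt{S_T^*}.\tag{6}$$

We bound $F_\mu$ for all $\mu\in[1/(2\kappa),1]$. Write $r=|1-z|$ and $r_0=\delta/(2\sqrt\kappa)$. In the disk, every term of $h$ has nonnegative real part, and its imaginary part has the sign of $\operatorname{Im}z$. Hence
$$\operatorname{Re}h\ge\delta/2,\qquad|h|\ge\delta/r,\qquad|\operatorname{Im}h|\ge\delta\,\big|\operatorname{Im}\tfrac1{1-z}\big|.\tag{7}$$
Factor $1+\mu C=(\sqrt\mu h+i\sqrt{1-\mu})(\sqrt\mu h-i\sqrt{1-\mu})$. Both factors have modulus at least $\sqrt\mu\operatorname{Re}h$, and one has modulus at least $\sqrt\mu|h|$. So $F_\mu$ is analytic in the disk, with $|F_\mu|\le2/(\delta^2\sqrt\mu)$.

Moreover, $|1+\mu C|^2=(\mu|h|^2-1+\mu)^2+4\mu(1-\mu)(\operatorname{Re}h)^2$. Therefore
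$$|F_\mu|\le\frac1{2\sqrt{1-\delta}\;r\operatorname{Re}h}\le\frac2{\delta r}\qquad\text{for }\mu\le\delta.\tag{8}$$
These bounds give $|F_\mu|\le2\delta^{-3}$ if $\mu\ge\delta$ or $r\ge\delta^2$. The same holds if $r\le r_0$. Indeed, then $\mu|h|^2\ge2$, so $|1+\mu C|\ge\mu|h|^2/2$ and $|F_\mu|\le\sqrt2/\delta$.

It remains to treat $|z|=1$ with $r_0\le r\le\delta^2$. The $i$-th fraction in the sum in (3) has real part at least $(2-a_i)a_i/(a_i^2+r^2)$. On $[a_i,a_{i-1}]$, the function $a/(a^2+r^2)$ changes by at most a factor $e^\delta$. Also $[\delta r,r/\delta]\subseteq[e^{-\Lambda},\delta]$. Keeping the terms with $a_i\le\delta$, we obtain
$$\operatorname{Re}h\ge\frac{(1-\delta)(2-\delta)e^{-\delta}}\Lambda\int_{\delta r}^{r/\delta}\frac{da}{a^2+r^2}\ge\frac{\pi(1-4\delta)}{\Lambda r}.\tag{9}$$
By (8), we may take $G=\frac{\Lambda}{2\pi(1-5\delta)}+2\delta^{-3}$ and $G'=4\delta^{-3}$. Since $\Lambda=\frac12\ln\kappa+O(1/\delta)$, inequality (6) gives
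$$\sqrt{2\Gamma_{\rm det}}\le\frac{\ln\kappa}{4\pi(1-5\delta)K}+O(\delta^{-3}).$$
Taking $\delta=1/10$ gives the order. Letting $\delta\to0$ slowly gives the constant.

**Randomized upper bound.** Let $\delta=1/10$. For the kernel $\xi C$, the function $F_\mu$ becomes $\tilde F_\mu=F_{\xi\mu}/\sqrt\xi$. By the bounds above, $r|\tilde F_\mu|\lesssim1$ everywhere, and $|\tilde F_\mu|\lesssim1$ for $r\notin[r_0,\delta^2]$.

For $r\in[r_0,\delta^2]$, use $\int_{\mathbb R}|1+\xi s|^{-2}d\xi=\pi/|\operatorname{Im}s|$ together with (7) and (9):
$$\mathbb E|\tilde F_\mu|^2\le\frac{2\pi}{r^2|\operatorname{Im}C|}=\frac{\pi}{r^2\operatorname{Re}h\,|\operatorname{Im}h|}\lesssim\Lambda.$$
So (6) holds in root mean square with $G\lesssim\sqrt\ell$ and $G'\lesssim1$.

**Deterministic lower bound.** By (1), we may assume that $\kappa$ is large. We use the setting of Lemma 2 with $m=\lceil T/\ln T\rceil$ and $d=6KT$. The matrix $A$ and the vectors $u_j$ are chosen after the run.

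The oracle maintains an invariant space $W\subset\mathbb R^m[z]$, initially the constants, and an isometry $\iota:W\to\mathbb R^d$. It handles a query $y$ to $f_t$ as follows.

1. Put $w=\iota^*y$, and replace $W$ by $W+\mathbb R\,zw$. This space is invariant because $L(zw)=w$.
2. If $W$ grew, map its new orthogonal direction to a unit vector orthogonal to the old range of $\iota$ and to all points handled so far, including $y$.
3. Return $\iota(I-L)\big((1-z)w-b_t\big)+\alpha y$.

After round $T$, apply steps 1 and 2 to $\hat x_1,\dots,\hat x_m$. From now on, $W$ and $\iota$ are the final ones, and $n=\dim W\le KT+2m$. By step 2, the vector $\iota^*y$ has not changed for any handled point $y$.

Let $D$ be the restriction of $I-L$ to $W$, and set
$$A=\iota DD^*\iota^*,\qquad u_j=\iota E^*e_j.$$
Then $0\preceq A\preceq4I$. If $w$ and $zw$ lie in $W$, then $D^*w=(1-z)w$. Also $EDw=w(0)$, so $D^*E^*e_j=e_j$. Hence every answer in step 3 is the true gradient of the loss in Lemma 2. The learner's run on these losses is therefore the simulated one.

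By Theorem 2, $U=\sum_j\|u_j\|^2=n$. The polynomial $\rho_j=(1-z)\iota^*\hat x_j-e_j$ lies in $W$, and $\langle\rho_j,E^*e_j\rangle=-1$. Thus $\|\hat x_j-u_j\|_A^2=\|\rho_j\|^2\ge1/\|u_j\|^2$. By Cauchy–Schwarz,
$$\sum_j\sigma_j^2\|\hat x_j-u_j\|_A^2\ge\frac1n\Big(\sum_{j\le m}\sigma_j\Big)^2\ge\frac{(T\ln m)^2}{\pi^2n}.$$
We have $\beta=4+o(1)$, $\ n\le(1+o(1))KT$ and $\ln m=(\frac12-o(1))\ln\kappa$. Lemma 2 therefore yields
$$\sqrt{2\Gamma_{\rm det}}\ge(1-o(1))\frac{\ln\kappa}{4\pi K}-1,$$
uniformly in $K$. Together with (1), this proves both deterministic claims.

**Randomized lower bound.** We use Lemma 2 with $k=\lfloor\log_2(T+1)\rfloor$ and $m=2^k-1$. Let $n=2KT$, and take $\omega_i$ and $\Omega$ from Lemma 3.

By Gaussian quadrature, there is a finitely supported measure $\nu_i$ on $[0,4]$ such that
$$\int P\,d\nu_i=\oint P(|1-z|^2)\,|\omega_i|^2\qquad\text{whenever }\deg P\le2n+1.$$
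Let $A$ be multiplication by the variable $\lambda$ on $\bigoplus_iL^2(\nu_i)$. Let $u_i$ be the constant $1$ in the $i$-th summand. Then $U=\sum_i(1-\varrho_i^2)^{-1}\le kn$.

Represent $\sum_iv_i(A)u_i$ by $v\in\mathbb R^m[\lambda]$. The gradient of $f_t$ at $v$ is $\lambda(v-b_t)+\alpha v$. Given a span run, start with $V=\mathbb R^m$ and adjoin $\lambda(v-b_t)$ at each query $v$. Then $\dim V\le n$, all degrees are at most $n$, and every point of the run is represented by an element of $V$ that vanishes at $\lambda=0$.

So $u_j-\hat x_j$ is represented by some $p_j\in V$ with $p_j(0)=e_j$. Lemma 3 gives
$$\sum_j\sigma_j^2\|\hat x_j-u_j\|_A^2\gtrsim T^2k^2/n.$$
By Lemma 2, $S_T^*\le kn$ and $\sqrt{2R_T^*}\ge(c\sqrt k/K-2)\sqrt{kn}$ for an absolute $c>0$. Since $k\asymp\ell$, Lemma 1 and (1) finish the proof. ∎

### Proof of Theorem 4

**Upper bound for one query.** On $[0,\pi/2]$, the function $\sin s$ is concave and $s/(\pi-s)$ is convex. So the angle in (4) satisfies
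$$\sin\psi-\varepsilon\ge\frac2{(q+1)\ell},\qquad\frac\psi{\pi-\psi}\le\theta+\frac1\ell.$$
Suppose $I/(4\kappa')\preceq M\preceq I$ with $1\le\kappa'\le\kappa$, and suppose (5) holds with $\varepsilon'\le\varepsilon+\frac1{(q+1)\ell}$. Apply Theorem 1 with one step per round, the bounds of Lemma 4, and $G'=2G$. This gives
$$\sum_\tau\|w_\tau\|^2\lesssim q^2\ell^2\kappa'^{\,\theta}S_T^*.\tag{10}$$

Averaging the Hessian along a segment gives $\nabla f_t(y)=\bar H(y-x_t^*)$ for some $H/q\preceq\bar H\preceq H$. Hence Algorithm 1 satisfies (5) with $M=H/((1+\varepsilon)\beta)$ and $\varepsilon'=\varepsilon$. Since $R_T^*\le\beta\sum_\tau\|w_\tau\|^2$, the one-query bound follows from (10).

**Upper bound for $K$ queries.** Put
$$\zeta=\frac1{4(q+1)\ell\sqrt\kappa},\qquad K_0=\sqrt2\,\ln\frac{3\kappa}{\zeta^2}\asymp_q\ell.$$
If $K<K_0$, the one-query bound suffices. Otherwise run Algorithm 2 with $\nu=\max\{\alpha,\beta K_0^2/K^2\}$.

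Fix a round, and let $p$ be the exact minimizer in step 2. That objective is $\nu$-strongly convex and $2\beta$-smooth. By [4, Theorem 3.18], its error after $K$ steps is at most $\frac{\nu+2\beta}2e^{-K\sqrt{\nu/(2\beta)}}\|y-p\|^2$. Hence $\|x_{t+1}-p\|\le\zeta\|y-p\|$.

From $\nu(y-p)=\nabla f_t(p)=\bar H(p-x_t^*)$ we get
$$\nu(y-p)=(\bar H^{-1}+\nu^{-1}I)^{-1}(y-x_t^*).$$
The matrix on the right lies between $H'/q$ and $H'$, where $H'=(H^{-1}+\nu^{-1}I)^{-1}$. Take $M=H'/((1+\varepsilon)\nu)$, $\ \kappa'=\nu/\alpha$ and $w=M^{1/2}(y-x_t^*)$.

The exact vector $y-p$ satisfies (5) with $\varepsilon$, so $\|y-p\|\le2\|w\|$. Using $x_{t+1}$ in place of $p$ adds at most $4\sqrt\kappa\,\zeta=\frac1{(q+1)\ell}$ to $\varepsilon$. Thus (10) applies. Next,
$$\|p-x_t^*\|_H^2\le q\,\langle\nu(y-p),\,y-x_t^*\rangle\le2q\nu\|w\|^2,$$
$$\|x_{t+1}-p\|_H^2\le4\beta\zeta^2\|w\|^2\le\nu\|w\|^2.$$
It follows that
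$$R_T^*\le\beta S_T^*+\sum_t\|x_{t+1}-x_t^*\|_H^2\lesssim_q\big(\beta+\nu\ell^2(\nu/\alpha)^\theta\big)S_T^*.$$
If $\nu=\alpha$, the bracket is $O(\beta)$. Otherwise it equals $\beta\big(1+\ell^2\kappa^\theta(K_0/K)^{2+2\theta}\big)$, as required.

**Lower bound.** Let $\phi_0=(1-1/\ell)\phi$, $\ \gamma=2\phi_0/\pi$ and $\delta=\varepsilon-\sin\phi_0\gtrsim_q1/\ell$. Let $n=KT$, with $T$ chosen below. We use the notation of Lemma 5.

In round $t$, split $\rho\in\mathbb R^n$ as $\rho^-+\rho^0+\rho^+$, with supports in $[0,(t-1)K)$, $[(t-1)K,tK)$ and $[tK,n)$. Define
$$Q(\rho)=Z\|\rho\|^2+\|\rho\|_\gamma^2,\qquad Q_t(\rho)=Z\|\rho\|^2+\|\rho^-\|_\gamma^2+\|\rho^+\|_\gamma^2.$$
By Lemma 5(a) and Young's inequality,
$$|Q-Q_t|\le(\sin\phi_0+\delta)\big(\|\rho^-\|_\gamma^2+\|\rho^+\|_\gamma^2\big)+(1+2/\delta)\|\rho^0\|_\gamma^2.$$
By Lemma 5(b), a suitable $Z\asymp_q\ell K^\gamma$ makes this at most $\varepsilon Q_t$. Set
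$$f_t(x)=\tfrac12Q_t\big(B(x-t\mathbf 1)\big),\qquad x^\top Hx=\frac{Q(Bx)}{1-\varepsilon}.$$
Then $H/q\preceq\nabla^2f_t\preceq H$. By Lemma 5(c), we may take $\beta\asymp_qZ$, and the least eigenvalue of $H/q$ is $\gtrsim_qn^{\gamma-2}$. So Assumption 1 holds whenever $n\le n_0$, for some $n_0\asymp_q(\kappa/Z)^{1/(2-\gamma)}$. Take $T=\lfloor n_0/K\rfloor$.

Number the queries of a span run $\tau=0,1,\dots$. Suppose query $\tau$ is a point $y$ supported in $[0,\tau)$. Since $B\mathbf 1=e_0$, the vector $\rho=B(y-t\mathbf 1)$ is supported in $[0,\tau]$. In particular $\rho^+=0$. So $\nabla Q_t(\rho)$ and $\nabla f_t(y)$ are supported in $[0,\tau]$.

By induction, $x_t$ is supported in $[0,(t-1)K)$, so its last coordinate is zero. By Lemma 5(c), $f_t(x_t)\gtrsim_qn^{\gamma-1}t^2$. Also $S_T^*=nT$. Lemma 1 gives
$$\Gamma_{\rm rand}\gtrsim_q\frac{n^{\gamma-1}T^3}{ZnT}\gtrsim\frac{n_0^\gamma}{K^2Z}.$$
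If $T=0$, then $n_0<K$, and the same final bound follows from (1).

Put $\theta_0=\gamma/(2-\gamma)$, which lies in $[\theta-2/\ell,\theta]$. Since $\gamma(1+\theta_0)=2\theta_0$,
$$\frac{n_0^\gamma}{K^2Z}\asymp_q\frac{\kappa^{\theta_0}}{K^2Z^{1+\theta_0}}\gtrsim_q\frac{\kappa^\theta}{\ell^2K^{2+2\theta}}.$$
Together with (1), this proves the lower bound. ∎

## Appendix: Proof of lemmas

### Proof of Lemma 1

Let the losses be $\frac12\|x-x_t^*\|_{H_t}^2$ on $\mathbb R^n$, and put $N=4n(K+1)T$. On $n\times N$ matrices, consider the losses
$$\tfrac12\big\|H_t^{1/2}(X-x_t^*e_1^\top)\big\|_F^2.$$
They have the same parameters and the same $S_T^*$. Present them to the learner after a Haar-random orthogonal map $O$ of $\mathbb R^{nN}$, and fix the learner's random seed.

Let $Y_1,Y_2,\dots$ be all submitted and queried points, in the unrotated coordinates. Let $\mathcal K_k$ be the span of the points and gradients that precede $Y_k$. Condition on these vectors in both coordinate systems. Then $O$ is uniform among the orthogon maps with the given restriction to $\mathcal K_k$. This follows by induction, since each step reveals only the preimage of a known point and then the image of a known gradient.

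The learner's next point is determined by the conditioning. So the component of $Y_k$ orthogonal to $\mathcal K_k$ is zero or has a uniformly random direction. We can therefore couple the run with independent standard Gaussian matrices $\xi_k$ such that $Y_k\in\mathcal K_k+\mathbb R\xi_k$.

The rows of all the $\xi_k$ span a uniformly random subspace $\Xi\subset\mathbb R^N$ of dimension at most $N/4$. By Markov's inequality, with probability at least $1/2$ the projection of $e_1$ onto $\Xi$ has squared norm at most $1/2$. On this event there is $v\perp\Xi$ with $\langle v,e_1\rangle=1$ and $\|v\|^2\le2$.

The map $X\mapsto Xv$ annihilates every $\xi_k$, and it sends the gradient at $X$ to $H_t(Xv-x_t^*)$. So the points $Y_kv$ form a span run for the original losses. The map at most doubles each loss, so on this event the learner's regret is at least $R/2$. Averaging over the seed, some fixed $O$ has expected regret at least $R/4$. ∎

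The next lemma uses the $T\times T$ lower-triangular all-ones matrix $\Sigma$. Its singular values are
$$\sigma_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\in\Big[\frac T{\pi j},\,T\Big].$$
Write $\Sigma r_j=\sigma_js_j$, where $(r_j)$ and $(s_j)$ are orthonormal.

**Lemma 2.** Let $\kappa\ge2$, $\ \alpha=4/(\kappa-1)$, $\ \beta=4+\alpha$ and $m\le T=\lfloor\sqrt\kappa\rfloor$. Define $b_t\in\mathbb R^m$ by $b_{t,j}=\sigma_js_j(t)$. Given $0\preceq A\preceq4I$ and vectors $u_1,\dots,u_m$, put
$$f_t(x)=\tfrac12\Big\|x-\sum_jb_{t,j}u_j\Big\|_A^2+\tfrac\alpha2\|x\|^2,\qquad U=\sum_j\|u_j\|^2.$$
These losses satisfy Assumption 1 with $q=1$, and $S_T^*\le U$. For any submissions, the vectors $\hat x_j=\sigma_j^{-1}\sum_ts_j(t)x_t$ satisfy
$$\sqrt{2R_T^*}\ge\Big(\sum_j\sigma_j^2\|\hat x_j-u_j\|_A^2\Big)^{1/2}-2\sqrt U.$$

*Proof.* Let $u_j'=(A+\alpha I)^{-1}Au_j$. Then $x_t^*=\sum_jb_{t,j}u_j'$ and $x_t^*-x_{t-1}^*=\sum_jr_j(t)u_j'$. Hence $S_T^*=\sum_j\|u_j'\|^2\le U$. Bessel's inequality gives
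$$2R_T^*\ge\sum_t\|x_t-x_t^*\|_A^2\ge\sum_j\sigma_j^2\|\hat x_j-u_j'\|_A^2.$$
Finally, $\sigma_j^2\|u_j-u_j'\|_A^2\le T^2\alpha\|u_j\|^2/4\le2\|u_j\|^2$. Apply the triangle inequality. ∎

**Lemma 3.** Let $m=2^k-1$ and $n\ge2m$. Split $\{1,\dots,m\}$ into the blocks $\mathcal B_J=\{J,\dots,2J-1\}$, for $J=1,2,4,\dots,2^{k-1}$. For $i\in\mathcal B_J$, put $\varrho_i=1-J/n$ and $\omega_i=1/(1-\varrho_i\bar z)$. Let $\Omega=\operatorname{diag}(\omega_i)$.

Let $V\subset\mathbb R^m[\lambda]$ be built from the constants by steps $V\leftarrow V+\mathbb R\lambda v$ with $v\in V$, and let $\dim V\le n$. If $p_j\in V$ and $p_j(0)=e_j$, then, with $\lambda=|1-z|^2$,
$$\sum_{j=1}^mj^{-2}\oint\lambda\,\|\Omega\,p_j(\lambda)\|^2\gtrsim k^2/n.$$

*Proof.* On the circle $\lambda=2-z-\bar z$, so elements of $V$ become real Laurent polynomials that are symmetric under $z\mapsto\bar z$. Let $P_+$ keep the nonnegative powers of $z$.

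*Step 1: an invariant space.* We have $P_+(\lambda v)=(2-L-z)P_+v+\text{constant}$. So each step adjoins $zP_+v$ to $P_+V$, and $P_+V$ is invariant by induction.

The matrix $\Omega$ has only nonpositive powers. Hence $P_+(\Omega v)$ is obtained from $P_+v$ by applying $(I-\varrho_iL)^{-1}$ to coordinate $i$. This map commutes with $L$. Therefore $W=P_+(\Omega V)$ is invariant, and $\dim W\le n$.

Now fix a block $\mathcal B_J$, and put $r=J/n$ and $\varrho=1-r$. For $c\in\mathbb R^m$ supported in the block, define
$$g=\Omega\sum_jc_jp_j,\qquad\mathcal N(c)=\oint\|g\|^2,\qquad\mathcal E(c)=\oint\lambda\|g\|^2.$$
The form $\mathcal N$ is positive definite because $p_j(0)=e_j$.

*Step 2: evaluation at $z=1$.* Let $y=(1-\varrho\bar z)g$. Then $P_+y=(I-\varrho L)P_+g\in W$. The function $c^\top y=c^\top\sum_jc_jp_j$ is a symmetric Laurent polynomial, with value $\|c\|^2$ at $z=1$. By symmetry, this value equals $\langle c,E(I+L)P_+y\rangle$. Since $|1-\varrho\bar z|^2\le\lambda+r^2$,
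$$\|c\|^4\le4\|E^*c\|^2\big(\mathcal E(c)+r^2\mathcal N(c)\big).\tag{11}$$

*Step 3: few directions have small $\mathcal E/\mathcal N$.* Let $\eta=1/16$, and let $\mathcal U$ be a subspace on which $\mathcal E\le\eta^4r^2\mathcal N$. We show that $\dim\mathcal U\le J/4$.

The arc $\mathcal A=\{|1-z|\le2\eta^2r\}$ has normalized measure at most $\eta^2r$. For $c\in\mathcal U$, Markov's inequality gives $\oint_{\mathcal A}\|g\|^2\ge\frac34\mathcal N(c)$.

Write $g_i=\omega_iY_i$, where $Y_i$ is a symmetric Laurent polynomial. Let $g_i^+$ be the part of $g_i$ with positive powers, and let $X_i=g_i^+/\omega_i$, which is a polynomial in $z$. Then $Y_i-X_i$ has no positive powers. By symmetry, $Y_i-X_i-\bar X_i$ is a constant $s_i$. Thus
$$g_i=g_i^++\omega_i\bar X_i+s_i\omega_i.$$
The first two terms have the same modulus. Both are orthogonal to $\omega_i$, because $\oint|\omega_i|^2X_i=\oint g_i^+\bar\omega_i=0$. So $g^0=(s_i\omega_i)_i$ satisfies $\oint\|g^0\|^2\le\mathcal N(c)$, and $\|g-g^0\|\le2\|g^+\|$ pointwise.

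Fewer than $2\eta J$ indices have $1-\varrho_i<\eta r$. Let $\mathcal U'\subseteq\mathcal U$ be the subspace on which their $s_i$ vanish. Every other index has $\sup|\omega_i|^2\le\frac2{\eta r}\oint|\omega_i|^2$. So on $\mathcal U'$ we have $\oint_{\mathcal A}\|g^0\|^2\le2\eta\,\mathcal N(c)$, and hence
$$\oint_{\mathcal A}\|g^+\|^2\ge\tfrac14\big(\sqrt{3/4}-\sqrt{2\eta}\big)^2\mathcal N(c)\ge\mathcal N(c)/16.$$
The map $c\mapsto\bar zg^+=LP_+g$ is a contraction from $(\mathcal U',\mathcal N)$ into $W$. Sum the last inequality over an $\mathcal N$-orthonormal basis of $\mathcal U'$ and apply Theorem 2. This gives $\dim\mathcal U'\le16n\eta^2r$. Therefore $\dim\mathcal U\le2\eta J+16\eta^2J\le J/4$.

*Step 4: summation.* Diagonalize $\mathcal E$ with respect to $\mathcal N$. By Step 3, $r^2\mathcal N\le\eta^{-4}\mathcal E$ on a subspace of codimension at most $J/4$.

Let $n_J=\sum_{j\in\mathcal B_J}\|E^*e_j\|^2$. Then $\|E^*c\|^2\le(4n_J/J)\|c\|^2$ on a second subspace of codimension at most $J/4$. The two subspaces meet in dimension at least $J/2$, and there (11) gives $\mathcal E(c)\gtrsim(J/n_J)\|c\|^2$. Taking the trace,
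$$\sum_{j\in\mathcal B_J}\mathcal E(e_j)\gtrsim J^2/n_J.$$
Theorem 2 gives $\sum_Jn_J\le n$. So the sum in the lemma is $\gtrsim\sum_J1/n_J\ge k^2/n$. ∎

**Lemma 4.** For the kernel in (4), with any $\psi\in(0,\pi/2]$ and $\mu\in(0,1]$, the function $F_\mu$ is bounded and analytic in the disk. On the circle,
$$|N_\mu|\le\frac1{\sin\psi},\qquad|F_\mu|\le\frac{4}{\sin\psi}\,\mu^{-\psi/(2\pi-2\psi)}.$$

*Proof.* Put $\gamma=2\psi/\pi$ and $p=2-\gamma$. By conjugation, it suffices to consider $z=e^{i\vartheta}$ with $0<\vartheta\le\pi$. With $r=|1-z|$,
$$-C=\frac{(2-z)(1-z)^\gamma}{4r^2}.$$
If $\vartheta\ge\pi/3$, then $r\ge1$ and $|C|\le(1+r)/(4r^p)\le1/2$. So $|N_\mu|\le1$ and $|F_\mu|\le2$.

Let $\vartheta\le\pi/3$ and $\chi=-\arg(2-z)\in[0,\pi/6]$. Since $\tan\chi=\frac{\sin\vartheta}{2-\cos\vartheta}\ge\tan\frac\vartheta2$,
$$-\arg(-C)=\chi+\gamma(\pi-\vartheta)/2\in[\psi,2\pi/3].$$
Hence $|1+\mu C|\ge\sin\psi\cdot\max\{1,\mu|C|\}$, which bounds $N_\mu$. Also $\max\{1,\mu|C|\}\ge(\mu|C|)^{1/p}\ge\mu^{1/p}/(4r)$. This bounds $F_\mu$, because $1/p-1/2=\psi/(2\pi-2\psi)$.

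The function $\Delta=(1-z)^p(1+\mu C)$ is analytic in the disk and continuous on its closure, with $\Delta(1)=\mu/4$. The two cases above show that $1+\mu C\notin(-\infty,0]$ for $0<\vartheta<2\pi$. So $p(\vartheta-\pi)/2+\operatorname{Arg}(1+\mu C)$ is a continuous argument of $\Delta$. It tends to $0$ at both ends, because $|C|\to\infty$ and $\operatorname{Arg}C\to\pm p\pi/2$ there.

By the argument principle, $\Delta$ has no zeros in the closed disk. Thus $F_\mu=\sqrt\mu\,(1-z)^{p-1}/\Delta$ is bounded and analytic. ∎

**Lemma 5.** Let $0\le\gamma\le2\phi/\pi$. Index $\mathbb R^n$ by $0,\dots,n-1$, identify $\rho$ with $\sum_i\rho_iz^i$, and put $\|\rho\|_\gamma^2=\oint|1-z|^{-\gamma}|\rho|^2$. Let $(Bx)_i=x_i-x_{i-1}$, with $x_{-1}=0$.

(a) If the support of $\rho$ lies entirely to the left of that of $\rho'$, then $|\langle\rho,\rho'\rangle_\gamma|\le\sin(\pi\gamma/2)\,\|\rho\|_\gamma\|\rho'\|_\gamma$.

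(b) If $\rho$ has at most $K$ nonzero entries, then $\|\rho\|_\gamma^2\lesssim_qK^\gamma\|\rho\|^2$.

(c) $n^{\gamma-1}\max_ix_i^2\lesssim_q\|Bx\|_\gamma^2\lesssim_q\|x\|^2$.

*Proof.* (a) This is the argument of Helson and Szegő [6]. The function $s=(1-z)^{-\gamma}$ belongs to the Hardy space $H^1$, and $|\arg s|\le\pi\gamma/2$. Hence
$$\big||s|-\cos(\pi\gamma/2)\,s\big|\le\sin(\pi\gamma/2)\,|s|.$$
The product $\rho'\bar\rho$ has only positive powers, so $\oint s\rho'\bar\rho=0$. Subtract $\cos(\pi\gamma/2)$ times this integral from $\oint|s|\rho'\bar\rho$, and apply Cauchy–Schwarz.

(b) On the arc $|1-z|\le1/K$ we have $|\rho|^2\le K\|\rho\|^2$, and the weight has integral $\lesssim_qK^{\gamma-1}$. Off this arc, the weight is at most $K^\gamma$.

(c) We have $x_i=\oint(Bx)(z)\,\overline{(1+z+\dots+z^i)}$. By Cauchy–Schwarz,
$$x_i^2\le\|Bx\|_\gamma^2\oint|1-z|^\gamma\min\{n,\,2/|1-z|\}^2\lesssim_qn^{1-\gamma}\|Bx\|_\gamma^2.$$
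The upper bound follows from $(Bx)(z)=(1-z)x(z)+x_{n-1}z^n$ and $\oint|1-z|^{-\gamma}\lesssim_q1$. ∎
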